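\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Rn}{\mathbf{R}^n}
\newcommand{\Sym}{\mathbf{S}}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\hx}{\hat x}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\car}{car}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\probe}{probe}

\begin{document}
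\title{A nonsmooth Newton method with bundles of Carath\'eodory size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The black-box bundle Newton method of Lewis and Wylie converges $k$-step
quadratically on a maximum of $k$ smooth functions. For other objectives, they
showed that the bundle size must lie between the Carath\'eodory number of the
limiting gradients and one plus the dimension of the subdifferential. We show that
the lower bound is enough. Keeping their oracle and quadratic subproblem, but
changing the bundle update, we prove local R-quadratic convergence on generic
decomposable functions, convex or not, at a cost per iteration of twice the
Carath\'eodory number in oracle calls. For a generic sum of any number of Euclidean
norms, four calls suffice. For a largest eigenvalue of multiplicity $k$, where the
subdifferential has dimension about $k^2/2$, we need only $k+2$ calls, and we prove
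that in general no deterministic method can manage with fewer than $k$.
\end{abstract}

\noindent{\bf Key words:} nonsmooth optimization, bundle method, Newton method,
eigenvalue optimization, oracle complexity

\section{Introduction}
Near a nondegenerate minimizer $\bx$ of a smooth function $f\colon\Rn\to\R$,
Newton's method doubles the number of correct digits with each call to an oracle for
the value, gradient and Hessian. The nonsmooth objectives met in practice are smooth
almost everywhere, so the same oracle makes sense for them. How many calls does it
then take to double the number of digits?

When the structure of the objective is explicit, quadratic convergence is well
understood, both for eigenvalue problems \cite{overton,shapiro-fan} and for more
general compositions \cite{BIM}. Black-box results are scarcer. The analysis of the
$\mathcal{VU}$-algorithm \cite{MS} counts only serious steps. Lewis and Wylie
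\cite{LW} counted every call. Their main theorem says that a bundle Newton method,
started with one point in each activity region, converges $k$-step quadratically on
a maximum of $k$ smooth functions satisfying strong second-order conditions.

Several black-box methods have followed. Survey descent \cite{HL}, which moves all
of its points at once, as we shall, is a first-order method converging linearly on
max functions. Davis and Jiang \cite{DJ} obtain nearly linear convergence on a much
wider class. Charisopoulos and Davis \cite{CD} obtain superlinear convergence when
the minimizer is sharp and the optimal value is known. Closest to our topic, Gebken
and Ulbrich \cite{GU1,GU2} use higher-order cutting-plane models to prove
superlinear convergence of serious steps for lower-$C^2$ functions. Their rate in
terms of oracle calls is again for finite maxima, with the calls per serious step
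bounded by the number of pieces.

Our starting point is an observation in \cite[Section 3]{LW}. If $\Gamma$ is the set
of limiting gradients at $\bx$, and its \emph{Carath\'eodory number} $\car\Gamma$ is
the least number of its elements having zero in their convex hull, then the bundle
size $k$ must satisfy
\begin{equation}\label{bounds}
\car\Gamma~\le~k~\le~1+\dim\partial f(\bx).
\end{equation}
The theory in \cite{LW} treats a case where the two bounds agree, and the
experiments there use the upper bound. We show that, for generic functions in
Shapiro's class of decomposable functions \cite{shapiro}, every size in the range
\eqref{bounds} supports quadratic convergence. The key is the singular part of the
Hessian, which is projected away in the eigenvalue experiments of \cite{LW}, but
which can replace most of the bundle. Our method reaches accuracy $\epsilon$ in
\[
N\log_2\log(1/\epsilon)+O(1)
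\]
oracle calls, where $N$ is as follows (Theorems \ref{main} and \ref{eigen}).
\begin{center}
\begin{tabular}{l|c|c|c}
objective & $1+\dim\partial f(\bx)$ & bundle size & $N$\\ \hline
maximum of $k$ functions, as in \cite{LW} & $k$ & $k$ & $k$\\
generic sum of Euclidean norms & arbitrarily large & $2$ & $4$\\
largest eigenvalue, multiplicity $k$ & $k(k+1)/2$ & $k$ & $k+2$\\
generic decomposable function & arbitrarily large & $\car\Gamma$ & $2\car\Gamma$
\end{tabular}
\end{center}
Example \ref{norms} and Proposition \ref{generic} make the word ``generic'' precise.
For eigenvalues the count is nearly exact: Theorem \ref{lower} shows that no
deterministic method achieves $N<k$ in general. We know of no earlier black-box
method proved to double its digits, on such problems, in fewer calls than the
dimension of the subdifferential.

\section{An algorithm with small bundles}
Let $\D$ be the set of points around which $f$ is twice continuously differentiable.
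At points of $\D$ the oracle returns the value, gradient and Hessian of $f$. A
\emph{bundle} is a list $S=(s_1,\dots,s_k)$ of points in $\D$. We write
$g_i=\nabla f(s_i)$, $H_i=\nabla^2f(s_i)$, and
\[
l_i(x)=f(s_i)+g_i^T(x-s_i),\qquad q_i(x)=l_i(x)+\tfrac12(x-s_i)^TH_i(x-s_i).
\]
With $\Delta$ the unit simplex in $\R^k$, the \emph{optimality measure} of \cite{LW}
is
\[
\Theta(S)=\min_{\lambda\in\Delta}\Big|\sum_i\lambda_ig_i\Big|.
\]
In the following method, $\lambda$ and $\hx$ are exactly as in \cite{LW}. The last
two lines of the loop are new.

\begin{alg}[Small bundle Newton method]\label{method}
\mbox{}
\begin{algorithmic}
\REQUIRE initial bundle $S$ of size $k$;
\STATE $r=\diam S$;
\FOR{$j=0,1,2,\dots$}
\STATE call the oracle at $s_1,\dots,s_k$;
\STATE choose $\lambda\in\Delta$ attaining $\Theta(S)$;
\STATE $\omega=r+\Theta(S)$;\quad $\tau=\omega\log(1/\omega)$;
\STATE $\hx=\argmin\{\sum_i\lambda_iq_i(x): l_1(x)=\dots=l_k(x)\}$;
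\STATE $p=$ a correction of $\hx$;
\STATE $s_i=p+\tau(s_i+\hx-2p)$ for all $i$;\quad $r=\tau r$;
\ENDFOR
\end{algorithmic}
\end{alg}

\subsubsection*{The role of the correction}
The point $p$ plays the part of a second-order correction in sequential quadratic
programming \cite{NW}. We consider three rules.
\begin{itemize}
\item The \emph{trivial correction} is $p=\hx$. It suffices at the upper bound in
\eqref{bounds}.
\item The \emph{general correction} is a Levenberg--Marquardt step costing $k$ calls.
Set $r'=\tau r$, call the oracle at the points $s_i'=\hx+\tau(s_i-\hx)$ to get linear
approximations $l_i'$ and Hessians $H_i'$, and let $p$ minimize
\begin{equation}\label{LM}
\sum_i|r'H_i'(x-s_i')|^2+\sum_i\big(l_i'(x)-l_1'(x)\big)^2+r'|x-\hx|^2 .
\end{equation}
\item The \emph{eigenvalue correction} costs two calls. We describe it in Section
\ref{eigen-section}.
\end{itemize}
The method has no parameter other than $k$, and it needs no modification for
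nonconvex objectives.

\section{Motivating the method}
\subsection{Decomposable functions}
Following Shapiro \cite{shapiro}, we consider objectives that near $\bx$ have the
form
\begin{equation}\label{decomposition}
f(x)=f_0(x)+\sigma(c(x)),\qquad c(\bx)=0.
\end{equation}
Here $m\ge1$, the function $\sigma\colon\R^m\to\R$ is sublinear, and
$f_0\colon\Rn\to\R$ and $c\colon\Rn\to\R^m$ have Lipschitz second derivatives near
$\bx$. None of $f_0$, $\sigma$, $c$ is available to the algorithm. We write
\[
A=Dc(\bx),\qquad \U=\ker A,\qquad \V=\U^\perp .
\]

\begin{defn}\label{strong}
The \emph{strong second-order conditions} at $\bx$ are the following.
\begin{itemize}
\item \emph{Transversality}: $A$ is onto.
\item \emph{Nondegeneracy}: $\nabla f_0(\bx)+A^T\by=0$ for some $\by$ in the interior
of $\partial\sigma(0)$.
\item \emph{Second-order sufficiency}: the Hessian of $f_0+\by^Tc$ at $\bx$ is
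positive definite on $\U$.
\end{itemize}
\end{defn}

Under these conditions $\dim\partial f(\bx)=m$. Moreover $\bx$ is a strict local
minimizer. Indeed, nondegeneracy implies $f\ge f_0+\by^Tc+\kappa|c|^2$ near $\bx$ for
any fixed $\kappa$, with equality at $\bx$, and for large $\kappa$ the right-hand
side has zero gradient and positive definite Hessian there.

\subsection{Frames}
The ``full bundles'' of \cite{LW} have gradients that affinely span the
subdifferential, in the limit. We let the Hessians share this task.

\begin{defn}\label{frame}
A \emph{frame} of size $k$ is a list $\bar d_1,\dots,\bar d_k\in\Rn$, of diameter
one, such that $\sigma$ has Lipschitz second derivatives around each point
$\bar z_i=A\bar d_i$, and the following properties hold.
\begin{itemize}
\item \emph{Independence}: the vectors $\by_i=\nabla\sigma(\bar z_i)$ are affinely
independent.
\item \emph{Balance}: $\by=\sum_i\bar\lambda_i\by_i$ for some $\bar\lambda\in\Delta$
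with positive entries.
\item \emph{Spanning}: the differences $\by_i-\by_1$ and the ranges of the Hessians
$\nabla^2\sigma(\bar z_i)$ together span $\R^m$.
\end{itemize}
A pair $(S,r)$ is \emph{$\delta$-close} to the frame if $0<r\le\delta$ and
$|s_i-\bx-r\bar d_i|\le\delta r$ for all $i$.
\end{defn}

The three properties are unaffected by positive scaling, so we ignore the
normalization of the diameter when constructing frames.

\begin{exa}[Max functions]\label{max}
For $f=\max_{i\le k}f_i$, with $k\ge2$ and all the values $f_i(\bx)$ equal, take
$f_0=f_k$, $c=(f_i-f_k)_{i<k}$ and $\sigma(z)=\max\{z_1,\dots,z_{k-1},0\}$. Definition
\ref{strong} then becomes \cite[Definition 5.2]{LW}. Any directions satisfying
$(\nabla f_i(\bx)-\nabla f_j(\bx))^T\bar d_i>0$ for all $j\ne i$ form a frame, of
size $k=m+1$.
\end{exa}

\begin{exa}[Sums of norms]\label{norms}
Let $\sigma(z)=\sum_j|z^j|$, where each block $z^j$ has dimension at least two.
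Nondegeneracy means $|\by^j|<1$ for all $j$. Suppose also that no block $\by^j$ is
zero. Then $\by^j$ is the midpoint of two nonparallel unit vectors $\bar z_1^j$ and
$\bar z_2^j$. These are their own gradients for the norm, and the two Hessians have
ranges $(\bar z_1^j)^\perp$ and $(\bar z_2^j)^\perp$, which span the block. Hence
there is a frame of size two, however large $m$ is.
\end{exa}

\begin{exa}[Largest eigenvalues]\label{lmax}
Let $f(x)$ be the largest eigenvalue of a symmetric matrix whose entries have
Lipschitz second derivatives in $x$, and suppose its multiplicity at $\bx$ is
$k\ge2$. The invariant subspace of the $k$ largest eigenvalues locally has an
orthonormal basis depending analytically on the matrix \cite{BS}. Compressing to this
basis gives $f=\lambda_{\max}\circ F$ near $\bx$, for an equally smooth map $F$ into
the space $\Sym^k$ of $k$-by-$k$ symmetric matrices, with $F(\bx)=f(\bx)I$.

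Identify $\R^m$ with the traceless matrices, so that $m+1=k(k+1)/2$, and take
$f_0=\frac1k\tr F$, $c=F-f_0I$ and $\sigma=\lambda_{\max}$. Nondegeneracy says that
$\bar Y=\by+\frac1kI$ is positive definite. If the largest eigenvalue of $z$ is
simple, with unit eigenvector $v$, then $\sigma$ is analytic around $z$, and
\begin{equation}\label{derivatives}
\nabla\sigma(z)=vv^T-\tfrac1kI,\qquad
\nabla^2\sigma(z)[a,a]=2(av)^T(\sigma(z)I-z)^\dagger(av),
\end{equation}
where $\dagger$ denotes the pseudoinverse.

Write $\bar Y=\sum_{i=1}^k\bar\lambda_i\bar v_i\bar v_i^T$ with
$\bar\lambda\in\Delta$ and unit vectors $\bar v_i$, for example spectrally. Since
$\bar Y$ has rank $k$, the weights are positive and the $\bar v_i$ form a basis.
Choose any $\bar z_i$ having a simple largest eigenvalue with eigenvector
$\bar v_i$. Independence and balance are clear. If a traceless matrix $a$ is
orthogonal to all the vectors in the spanning condition, then by \eqref{derivatives}
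each $\bar v_i$ is an eigenvector of $a$, with an eigenvalue independent of $i$, so
$a=0$. Hence there is a frame of size $k$.
\end{exa}

\subsection{Choosing the bundle size}
Let $\Gamma$ consist of all limits of $\nabla f(x)$ as $x\to\bx$ in $\D$. The spanning
condition says that a certain map is a submersion, so it holds generically. This is
the idea of Terracini's lemma on secant varieties \cite{terracini}. Sard's theorem
plays a similar role for Carath\'eodory numbers of moment problems in \cite{dDS}.

\begin{prop}\label{generic}
Suppose that $\sigma$ is semi-algebraic. There is a null set $\mathcal N\subset\R^m$,
depending only on $\sigma$, with the following property. If the strong second-order
conditions hold with $\by\notin\mathcal N$, then a frame of size $k$ exists if and only
if $k$ satisfies \eqref{bounds}.
\end{prop}

\begin{proof}
We use two facts from \cite{BCR}: a semi-algebraic function is analytic on a dense
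open semi-algebraic set, and $(\cl J)\setminus J$ is null for any semi-algebraic set
$J$. Let $\Omega$ be such a dense open set for $\sigma$. By homogeneity we can take it
to be a cone. Put $Y=\cl\nabla\sigma(\Omega)$, so that $\conv Y=\partial\sigma(0)$
\cite[Theorem 2.5.1]{clarke}. Since $c$ is a submersion, a point $x$ near $\bx$ lies in
$\D$ exactly when $\sigma$ is twice continuously differentiable around $c(x)$, and
then $\nabla\sigma(c(x))\in Y$. It follows that $\Gamma=A^T(Y-\by)$.

For $k\le m+1$, define
\[
\Psi_k(\lambda,z_1,\dots,z_k)=\sum_i\lambda_i\nabla\sigma(z_i)
\qquad(\lambda\in\Delta,~\lambda>0,~z_i\in\Omega),
\]
and let $J_k$ be its image. Let $\mathcal N$ be the union over $k$ of the sets
$(\cl J_k)\setminus J_k$ and the sets of critical values of $\Psi_k$. By Sard's theorem
$\mathcal N$ is null.

Let $k=\car\Gamma$. Then $k\le m+1$, and $k\ge2$ because $Y$ lies in the boundary of
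$\partial\sigma(0)$. We have $\by\in\cl J_k$, so $\by=\Psi_k(\bar\lambda,\bar z)$ at a
point where the derivative of $\Psi_k$ is onto. These two facts are balance and
spanning. Independence holds since otherwise fewer of the gradients would have $\by$
in their convex hull. As $A$ is onto, we obtain a frame.

Given such a frame of size $k\le m$, choose $z\in\Omega$ with $\nabla\sigma(z)$ outside
the affine hull of the $\by_i$. For small $t>0$, the submersion $\Psi_k$ takes the
value $(\by-t\nabla\sigma(z))/(1-t)$ at a point close to $(\bar\lambda,\bar z)$.
Appending $z$ with weight $t$ gives a frame of size $k+1$. Conversely, for any frame,
balance and independence imply the two inequalities \eqref{bounds}.
\end{proof}

Almost every linear perturbation of $f$ avoids the exceptional multipliers. To see
this, let $\mathcal M$ be the $(n-m)$-dimensional manifold $c^{-1}(0)$ near $\bx$. The
$C^1$ map $(x,y)\mapsto\nabla f_0(x)+Dc(x)^Ty$ sends $\mathcal M\times\mathcal N$ to a
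null subset of $\Rn$.

\subsection{The bundle update}
Here is an informal account of the method. Near $\bx$ the objective is almost
positively homogeneous, so by Euler's identity the large part of the Hessian $H_i$
almost annihilates $s_i-\bx$. Each large eigenvalue thus supplies a linear equation
for $\bx$, which is why a few points can suffice.

The price is that $\Theta(S)$ is no longer automatically of the order of the radius
$r$, since $k-1$ free weights cannot solve $m$ equations when $k\le m$. The points must
be steered. We shall see that adding the error $\hx-\bx$ to each offset $s_i-\bx$
squares the imbalance. The new offsets $s_i+\hx-2\bx$ involve the unknown $\bx$, but
only their $\V$-components matter. The correction $p$ estimates the $\V$-component of
$\bx$ well enough to stand in for it.

\section{A Newton step estimate}\label{tool}
In this section and the next we assume the strong second-order conditions and fix a
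frame. We consider $\delta$-close pairs $(S,r)$, where $\delta$ is sufficiently small.
The threshold for $\delta$, and the constants in $O(\cdot)$, depend only on the
decomposition \eqref{decomposition} and the frame. Replacing $f_0$ by $f_0+\by^Tc$ and
$\sigma(z)$ by $\sigma(z)-\by^Tz$, we can suppose $\by=0$ and $\nabla f_0(\bx)=0$.

Let $P$ be the orthogonal projection onto $\U$, and define
\[
e_i=\frac{s_i-\bx}{r},\qquad z_i=\frac{c(s_i)}{r},\qquad
y_i=\nabla\sigma(z_i),\qquad K_i=\nabla^2\sigma(z_i).
\]
Since $z_i=Ae_i+O(r)=\bar z_i+O(\delta)$, these derivatives exist, and $s_i\in\D$. Put
$A_i=Dc(s_i)$ and $L_i=f_0+y_i^Tc$. Homogeneity of $\sigma$ and the chain rule give
\begin{equation}\label{chain}
\begin{gathered}
f(s_i)=L_i(s_i),\qquad g_i=\nabla L_i(s_i),\\
H_i=\nabla^2L_i(s_i)+r^{-1}A_i^TK_iA_i,\qquad K_iz_i=0.
\end{gathered}
\end{equation}

\begin{lem}\label{expansions}
For each $i$ we have
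\begin{itemize}
\item[\rm(a)] $g_i=A^Ty_i+O(r)$ and $rH_i=A^TK_iA+O(r)$;
\item[\rm(b)] $l_i(\bx)=f(\bx)+O(r^2)$ and $H_i(\bx-s_i)=O(r)$;
\item[\rm(c)] $P(g_i+H_i(\bx-s_i))=O(r^2)$ and $PH_iP=P\nabla^2L_i(\bx)P+O(r)$.
\end{itemize}
\end{lem}

\begin{proof}
We have $A_i=A+O(r)$, $L_i(\bx)=f(\bx)$ and $\nabla L_i(\bx)=A^Ty_i$. Part (a) follows
from \eqref{chain}. So does the first half of (b), because $l_i$ is the linearization of
$L_i$ at $s_i$. Next, $A_i(\bx-s_i)=-rz_i+O(r^2)$, so
\[
r^{-1}K_iA_i(\bx-s_i)=O(r).
\]
This gives the rest of (b). It also gives (c), once we note that $PA_i^T=O(r)$ and
$\nabla L_i(s_i)+\nabla^2L_i(s_i)(\bx-s_i)=A^Ty_i+O(r^2)$.
\end{proof}

\begin{thm}\label{newton}
The quadratic subproblem in Algorithm \ref{method} has a unique minimizer $\hx$, and
\begin{equation}\label{newton-error}
|\hx-\bx|=O(r\omega).
\end{equation}
Furthermore, the vectors $w_i=r^{-1}A(s_i+\hx-2\bx)$ satisfy
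\begin{equation}\label{rebalanced}
\sum_i\lambda_i^+\nabla\sigma(w_i)=O(\omega^2)\qquad\text{for some }\lambda^+\in\Delta.
\end{equation}
\end{thm}

\begin{proof}
Since $g_i=A^T\by_i+O(\delta)$, balance implies $\omega=O(\delta)$, and independence then
implies $\lambda=\bar\lambda+O(\delta)$. Let $G$ and $\bar G$ be the matrices with
columns $g_i-g_1$ and $A^T(\by_i-\by_1)$ respectively, for $i\ge2$, and put
\[
H=\sum_i\lambda_iH_i,\qquad W=\sum_i\bar\lambda_iA^T\nabla^2\sigma(\bar z_i)A.
\]
Lemma \ref{expansions} and the estimate $\sum_i\lambda_iy_i=O(\delta)$ give
\begin{equation}\label{blocks}
\begin{gathered}
PHP=P\nabla^2f_0(\bx)P+O(\delta),\qquad HP=O(1),\qquad rH=W+O(\delta),\\
G=\bar G+O(\delta),\qquad PG=O(r).
\end{gathered}
\end{equation}
By independence, $\bar G$ has full column rank. The matrix $W$ is positive
semidefinite, and by spanning $W+\bar G\bar G^T$ is positive definite on $\V$.

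\emph{Existence.} The subproblem is feasible because $G$ has full column rank. Suppose
that $h=u+v$ satisfies $G^Th=0$, where $u\in\U$ and $v\in\V$. Then
$|\bar G^Tv|=O(r|u|+\delta|v|)$, so $rv^THv\ge\kappa|v|^2-O(r^2)|u|^2$ for a constant
$\kappa>0$. Using second-order sufficiency, and decreasing $\kappa$, we deduce
\[
h^THh~\ge~\kappa|u|^2-O(1)|u||v|+\kappa r^{-1}|v|^2 .
\]
For small $r$ this is positive unless $h=0$. Hence the minimizer $\hx$ exists and is
unique.

\emph{Error.} For some $\nu\in\R^{k-1}$ we have
\begin{equation}\label{kkt}
\sum_i\lambda_i\big(g_i+H_i(\hx-s_i)\big)+G\nu=0.
\end{equation}
Thus $\xi=\hx-\bx$ satisfies $H\xi+G\nu=b$ and $G^T\xi=a$, where
\[
b=-\sum_i\lambda_i\big(g_i+H_i(\bx-s_i)\big),\qquad
a=\big(l_1(\bx)-l_i(\bx)\big)_{i\ge2}.
\]
Lemma \ref{expansions} shows $b=O(\omega)$, $Pb=O(r^2)$ and $a=O(r^2)$. Now write
$\xi=u+rv$, with $u\in\U$ and $v\in\V$. By \eqref{blocks} and second-order sufficiency,
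the $\U$-component of the first equation yields
\[
|u|=O(r^2+r|v|+r|\nu|).
\]
Its $\V$-component, and the second equation divided by $r$, yield
\[
(Wv+\bar G\nu,~\bar G^Tv)=O(\omega+|u|+\delta|v|+\delta|\nu|).
\]
The left-hand side defines an invertible operator on $\V\times\R^{k-1}$: if it
vanishes, then $v^TWv=0$ and $\bar G^Tv=0$, so $v=0$, and then $\nu=0$. Hence
$|v|+|\nu|=O(\omega+|u|)$. Combining the two bounds gives $|v|+|\nu|=O(\omega)$ and
$|u|=O(r\omega)$, which proves \eqref{newton-error}.

\emph{Balance.} By \eqref{newton-error} we have $w_i=z_i+O(\omega)$. The trapezoid rule
gives
\[
rz_i=c(s_i)-c(\bx)=\tfrac12(A+A_i)(s_i-\bx)+O(r^3).
\]
Since $A_i\xi=A\xi+O(r^2\omega)$, we deduce $A_i(\hx-s_i)=r(w_i-2z_i)+O(r^2\omega)$. We
substitute this into \eqref{chain}, and use $K_iz_i=0$ to replace $w_i-2z_i$ by the small
vector $w_i-z_i$. The result is
\begin{align*}
g_i+H_i(\hx-s_i)&=\nabla L_i(\hx)+A_i^TK_i(w_i-z_i)+O(r\omega)\\
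&=A^T\big(y_i+K_i(w_i-z_i)\big)+O(r\omega)~=~A^T\nabla\sigma(w_i)+O(\omega^2).
\end{align*}
Write $G\nu=\sum_i\mu_ig_i$, where $\sum_i\mu_i=0$ and $\mu=O(\omega)$. Since
$g_i=A^T\nabla\sigma(w_i)+O(\omega)$, equation \eqref{kkt} becomes
$A^T\sum_i(\lambda_i+\mu_i)\nabla\sigma(w_i)=O(\omega^2)$. The map $A^T$ is one-to-one,
and $\lambda^+=\lambda+\mu$ lies in $\Delta$ because $\bar\lambda>0$.
\end{proof}

\section{The decomposable case}
We call a correction rule \emph{accurate} if, for $\delta$-close pairs, it calls the
oracle only at points of $\D$ within $O(r)$ of $\bx$, and returns a point satisfying
\begin{equation}\label{accurate}
|p-\bx|=O(r\omega),\qquad |A(p-\bx)|=O(r\omega\tau^2).
\end{equation}

\begin{prop}\label{general}
The general correction is accurate.
\end{prop}

\begin{proof}
By \eqref{newton-error} we have $(s_i'-\bx)/r'=e_i+O(1/\log(1/\omega))$. For small
$\delta$, Lemma \ref{expansions} therefore applies to the points $s_i'$ with radius $r'$.
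We mark the corresponding quantities with primes. Write the function \eqref{LM} as
$|E(x)|^2+r'|x-\hx|^2$, for an affine map $E$ with linear part $J$. The lemma shows
$E(\bx)=O(r'^2)$ and $J=J_0+O(r')$, where
\[
J_0h=\big(A^TK_i'Ah,~(y_i'-y_1')^TAh\big)_{i\le k}.
\]
The matrix $J_0^TJ_0$ vanishes on $\U$, and by spanning it is uniformly positive definite
on $\V$.

Comparing the values of \eqref{LM} at $p$ and $\bx$ gives
\[
|p-\hx|^2\le|\hx-\bx|^2+O(r'^3)=O(r^2\omega^2).
\]
This proves the first bound in \eqref{accurate}. In particular $p-\hx$ and $p-\bx$ are
$O(r')$. The optimality condition
\[
J^T\big(E(\bx)+J(p-\bx)\big)+r'(p-\hx)=0
\]
now implies $J_0^TJ_0(p-\bx)=O(r'^2)$. Hence $A(p-\bx)=O(r^2\tau^2)$, and the second bound
follows since $r\le\omega$.
\end{proof}

We mark quantities at the next iteration with a superscript $+$.

\begin{prop}\label{step}
Suppose either that the correction is accurate, or that it is trivial and $k=m+1$. Then
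\[
|e_i^+-e_i|=O\big(1/\log(1/\omega)\big)\qquad\text{and}\qquad
\omega^+=O\big(\omega^2\log(1/\omega)\big).
\]
\end{prop}

\begin{proof}
In both cases $p-\bx=O(r\omega)$, so
\[
e_i^+-e_i=\frac{p-\bx}{\tau r}+\frac{\bx+\hx-2p}{r}=O(\omega/\tau+\omega).
\]
This is the first claim. It shows that Lemma \ref{expansions} applies to the pair
$(S^+,r^+)$. Since $r^+=\tau r\le\omega\tau$, it remains to prove
$\Theta(S^+)=O(\omega\tau)$.

If the correction is accurate, then
\[
Ae_i^+=w_i+\Big(\frac1\tau-2\Big)\frac{A(p-\bx)}{r}=w_i+O(\omega\tau).
\]
Hence $z_i^+=w_i+O(\omega\tau)$ and $g_i^+=A^T\nabla\sigma(w_i)+O(\omega\tau)$, so
\eqref{rebalanced} gives the result. If $k=m+1$, then zero is interior to the simplex
with vertices $\by_i$. It therefore lies in the convex hull of the nearby points
$y_i^+$, so $\Theta(S^+)=O(r^+)$.
\end{proof}

We now reach our main result. Subscripts $j$ refer to iterations.

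\begin{thm}[Fast convergence with small bundles]\label{main}
Suppose that the objective \eqref{decomposition} satisfies the strong second-order
conditions at $\bx$, and has a frame of size $k$. Consider Algorithm \ref{method} with
the general correction, or any other accurate one, or, if $k=m+1$, the trivial one. There
exist $\delta,C>0$ such that, whenever the initial pair $(S,\diam S)$ is $\delta$-close to
the frame, the method is well defined, it never leaves $\D$, and $\omega_0<1$. Moreover
\[
\omega_{j+1}\le C\omega_j^2\log(1/\omega_j),
\]
and every point $s$ queried during iteration $j$ satisfies
\[
|s-\bx|\le C\omega_0^{2^{j-1}} .
\]
Thus the method reaches distance $\epsilon$ from $\bx$ within
$N\log_2\log(1/\epsilon)+O(1)$ oracle calls, where $N=2k$ for the general correction and
$N=k$ for the trivial one.

If $\sigma$ is semi-algebraic and $\by\notin\mathcal N$, then a frame exists for every
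size $k$ in the range \eqref{bounds}, and in particular for $k=\car\Gamma$.
\end{thm}

\begin{proof}
Fix $\delta_0$ such that the preceding results hold for $\delta_0$-close pairs, and let
$C\ge1$ bound the constants in Proposition \ref{step}. Take $\delta\le\delta_0/2$, and put
$t_j=\log(1/\omega_j)$. Since $\omega_0=O(\delta)$, we can make $t_0$ as large as we wish.

As long as the pairs remain $\delta_0$-close, we have
\[
t_{j+1}\ge2t_j-\log(Ct_j)\ge2t_j\big(1-t_j^{-1/2}\big)\ge\tfrac32t_j .
\]
The radius decreases, and each vector $e_i$ moves a total distance of at most
$C\sum_j1/t_j\le3C/t_0\le\delta_0/2$. By induction, the pairs remain $\delta_0$-close
forever. For large $t_0$ we also have $\sum_jt_j^{-1/2}\le6t_0^{-1/2}\le\frac12$, so
\[
t_j\ge2^jt_0\prod_{i<j}\big(1-t_i^{-1/2}\big)\ge2^{j-1}t_0 .
\]
The points queried during iteration $j$ lie within $O(r_j)$ of $\bx$, and
$r_j\le\omega_j$. The stated bound follows after increasing $C$. The last assertion is
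Proposition \ref{generic}.
\end{proof}

\noindent{\bf Note.}
For max functions, the initial data of \cite{LW} provide a suitable start, with no further
oracle calls. Suppose that the bundle is near $\bx$ and that $f_i$ alone is active at
$s_i$. Then $|\hx-\bx|=O(\max_i|s_i-\bx|^2)$, by \cite[Theorem 5.9]{LW}. Put
$\rho=\max_i|s_i-\hx|$, and let $d_i$ be the shortest solution of the equations
$(g_i-g_j)^Td_i=1$ for $j\ne i$. As the original bundle approaches $\bx$, the bundle
$(\hx+\rho d_i)$ becomes arbitrarily close to a frame from Example \ref{max}.

In this case we can also remove the logarithm. Keep the directions $d_i$ fixed, use the
bundles $(\hx+\rho d_i)$ throughout, and update by $\rho^+=M\rho^2$. Since $k=m+1$, we have
$\Theta(S)=O(\rho)$, so Theorem \ref{newton} gives $|\hx-\bx|=O(\rho^+/M)$. For a large
constant $M$ and a start near enough to $\bx$, the bundles thus stay close to the frame,
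and we recover exactly the $k$-step quadratic rate of \cite{LW}. Our assumption of
Lipschitz second derivatives is implicit in the estimates of \cite{LW}. Even Newton's method
needs some such assumption, as the function $x^2+|x|^{5/2}$ shows.
\medskip

In general, finding an initial bundle affects only the $O(1)$ term. The following device
is impractical, but it lets us compare upper and lower bounds in the same model.

\begin{cor}\label{start}
In Theorem \ref{main}, suppose that $f$ is convex on $\Rn$, and that an iteration costs $N$
calls. Then a deterministic method, given only $k$ and the correction rule, reaches
distance $\epsilon$ from $\bx$ within $N\log_2\log(1/\epsilon)+O(1)$ calls, where the $O(1)$
term depends on $f$.
\end{cor}

\begin{proof}
Enumerate the lists of $k$ distinct rational points, and run Algorithm \ref{method} from
each in turn. Abandon a run if it leaves $\D$, if a step is undefined, or if for some $j$
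either $\omega_j$ or $\diam(S_j\cup S_{j+1})$ exceeds $2^{-2^j}$. By Theorem \ref{main}, the
initial bundles that are never abandoned include a nonempty open set. Hence, after finitely
many calls, we begin a run that is never abandoned. Its bundles $S_j$ lie within
$2\cdot2^{-2^j}$ of a limit $x^*$. Since $\Theta(S_j)\to0$, we have $0\in\partial f(x^*)$. But
$\bx$ is the only minimizer of $f$, so $x^*=\bx$.
\end{proof}

\section{Minimizing the largest eigenvalue}\label{eigen-section}
We return to Example \ref{lmax}, with the decomposition given there, and assume the strong
second-order conditions. The algorithm knows that $f$ is a largest eigenvalue, of
multiplicity $k$ at $\bx$, but it still sees only $f$ and its derivatives. We call a frame
from that example \emph{coupled} if the matrix with entries
\[
\bar v_i^T\big(\sigma(\bar z_1)I-\bar z_1\big)\bar v_j\qquad(2\le i,j\le k)
\]
has no zero entry. Up to scaling, the choice of $\bar z_1$ can make this any positive
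definite matrix, so coupled frames exist. We fix one, and consider $\delta$-close pairs as
before.

\subsection{A correction with two calls}
The bundle determines the derivative $D=DF(\bx)$ approximately, up to a change of basis.
Define $d_i=(s_i-\hx)/r$.

\begin{lem}\label{recover}
From the data $(d_i,g_i,rH_i)_{i\le k}$ we can compute a linear map
$\hat D\colon\Rn\to\Sym^k$ satisfying $\hat D=Q^TD(\cdot)Q+O(\omega)$ for some orthogonal
matrix $Q$.
\end{lem}

\begin{proof}
Let $\varphi(h)=\lambda_{\max}(Dh)$. Since $Ad_i=z_i+O(\omega)$, Lemma \ref{expansions}(a)
gives
\[
g_i=\nabla\varphi(d_i)+O(\omega),\qquad rH_i=\nabla^2\varphi(d_i)+O(\omega).
\]
We first suppose that we know these derivatives of $\varphi$ exactly. Let $v_i$ be a unit
top eigenvector of $Dd_i$. These vectors form a basis. Define linear forms on $\Rn\times\R$
by
\[
n_{ij}(h,t)=v_i^T(tI-Dh)v_j .
\]
By transversality, the forms with $i\le j$ are linearly independent. We compute them as
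follows.

(i) We know $n_{ii}(h,t)=t-\nabla\varphi(d_i)^Th$.

(ii) By \eqref{derivatives}, the range of $\nabla^2\varphi(d_i)$ has dimension $k-1$ and
consists of the forms $h\mapsto v_i^T(Dh)w$ with $w\perp v_i$. Together with $n_{ii}$ it
spans $\mathcal R_i=\operatorname{span}\{n_{i1},\dots,n_{ik}\}$.

(iii) For $i\ne j$, the space $\mathcal R_i\cap\mathcal R_j$ is spanned by $n_{ij}$.
Choosing a unit vector in it gives $\alpha_{ij}n_{ij}$ for an unknown scalar
$\alpha_{ij}\ne0$.

(iv) We know the point $X=(d_1,\varphi(d_1))$, since
$\varphi(d_1)=\nabla\varphi(d_1)^Td_1$. The matrix $T=(n_{ij}(X))_{i,j\ge2}$ is positive
definite, and on the hyperplane $n_{11}(h,t)=0$ we have
\[
h^T\nabla^2\varphi(d_1)h=2\sum_{i,j\ge2}(T^{-1})_{ij}\,n_{1i}(h,t)\,n_{1j}(h,t).
\]
Indeed, there $b=(tI-Dh)v_1$ is orthogonal to $v_1$. By \eqref{derivatives}, the left-hand
side is $2b^Tx$ for any solution of $(\varphi(d_1)I-Dd_1)x=b$, and we can take
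$x=\sum_{j\ge2}x_jv_j$, where $T(x_j)=(n_{1j}(h,t))$. Expressing this quadratic form in the
known coordinates $\alpha_{1j}n_{1j}$ and inverting, we obtain the numbers
$\alpha_{1i}T_{ij}\alpha_{1j}$. The diagonal of $T$ is known from (i), so we obtain each
$|\alpha_{1j}|$. By choosing the signs of $v_2,\dots,v_k$ we may suppose $\alpha_{1j}>0$. We
now know $T$ and the forms $n_{1j}$.

(v) For $2\le i<j$, the value $n_{ij}(X)=T_{ij}$ is nonzero, because the frame is coupled.
It therefore determines $\alpha_{ij}$.

Let $B$ have columns $v_i$. We have computed the map $(h,t)\mapsto B^T(tI-Dh)B$, and hence
$B^TB$. Multiplying on both sides by $(B^TB)^{-1/2}$ gives $Q^TD(\cdot)Q$, for the orthogonal
matrix $Q=B(B^TB)^{-1/2}$.

With the actual data, in (ii) we use the $k-1$ leading eigenvectors of $rH_i$. In (iii) we
use the leading eigenvector of the sum of the projections onto the two computed spaces, whose
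eigenvalue for exact data is $2$ and is simple. Every eigenvalue gap that we use, every
divisor, and the least singular value of every linear system that we solve, is nonzero at the
frame, and so is bounded away from zero for small $\delta$. Each step is therefore uniformly
Lipschitz in the data, apart from the choice of signs in (iii), which affects only $Q$. The
final error is $O(\omega)$.
\end{proof}

Replacing $F$ by $Q^TFQ$ changes neither $f$ nor any constant, so in analyzing an iteration
we can suppose $Q=I$. Let $\hat A$ be the traceless part of $\hat D$, and let $\hat g$ represent
the form $\frac1k\tr\hat D$. Then
\begin{equation}\label{hats}
\hat A=A+O(\omega),\qquad A\hat A^\dagger=I+O(\omega),\qquad
\hat g=\nabla f_0(\bx)+O(\omega).
\end{equation}

Next we observe that the gradient and Hessian of $\sigma$ at a point determine that point.
Given a matrix $y$ and a quadratic form $K$ on $\R^m$, let $v$ be a unit top eigenvector of
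$y$. Define a symmetric operator $R$ on $v^\perp$ by
\[
w^TRw=\tfrac12K[vw^T+wv^T,\,vw^T+wv^T].
\]
Extend $-R^{-1}$ by zero on $v$, and let $Z(y,K)$ be its traceless part. The map $Z$ is smooth
near $(\nabla\sigma(\bar z_1),\nabla^2\sigma(\bar z_1))$, and \eqref{derivatives} shows
\begin{equation}\label{inverse}
Z\big(\nabla\sigma(z),\nabla^2\sigma(z)\big)=z\qquad\text{for }z\text{ near }\bar z_1 .
\end{equation}
Given a point $x$ and a radius $\rho$, we call the oracle once, at $s=x+\rho d_1$, and compute
\begin{gather*}
y=(\hat A^\dagger)^T(\nabla f(s)-\hat g),\qquad
K=\rho\,(\hat A^\dagger)^T\nabla^2f(s)\hat A^\dagger,\\
\probe(x,\rho)=x-\rho\hat A^\dagger\big(Z(y,K)-\hat Ad_1\big).
\end{gather*}
The \emph{eigenvalue correction} is $p=\probe\big(\probe(\hx,\tau r),\tau^2r\big)$.

\begin{prop}\label{probe}
The eigenvalue correction is accurate.
\end{prop}

\begin{proof}
Suppose that $\tau^2r\le\rho\le\tau r$, and that
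\begin{equation}\label{probe-input}
|x-\bx|=O(r\omega),\qquad |A(x-\bx)|=O(\rho\omega/\tau).
\end{equation}
Then $|s-\bx|^2/\rho=O(r^2\omega^2/\rho+\rho)=O(r)$, so the point $z=c(s)/\rho$ satisfies
\[
z=Ad_1+\rho^{-1}A(x-\bx)+O(r).
\]
Since $\omega/\tau=1/\log(1/\omega)$ is small, $z$ is near $\bar z_1$, and $s\in\D$. The chain
rule gives
\[
\nabla f(s)=\nabla f_0(\bx)+A^T\nabla\sigma(z)+O(r),\qquad
\rho\nabla^2f(s)=A^T\nabla^2\sigma(z)A+O(r).
\]
By \eqref{hats} and \eqref{inverse} we deduce $Z(y,K)=z+O(\omega)$. Hence the point
$x'=\probe(x,\rho)$ satisfies $x'=x-\hat A^\dagger A(x-\bx)+O(\rho\omega)$. Using \eqref{hats}
again,
\[
|x'-\bx|=O(r\omega),\qquad |A(x'-\bx)|=O(\rho\omega).
\]
By \eqref{newton-error}, condition \eqref{probe-input} holds for $x=\hx$ and $\rho=\tau r$. The
resulting point satisfies \eqref{probe-input} with $\rho=\tau^2r$, and the second probe then
yields \eqref{accurate}.
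\end{proof}

Theorem \ref{main} and Corollary \ref{start} now give the following result.

\begin{thm}[Fast convergence for largest eigenvalues]\label{eigen}
Consider a largest eigenvalue function as in Example \ref{lmax}, with multiplicity $k\ge2$ at a
point $\bx$ satisfying the strong second-order conditions. Started sufficiently close to a
coupled frame, Algorithm \ref{method} with the eigenvalue correction reaches distance $\epsilon$
from $\bx$ within
\[
(k+2)\log_2\log(1/\epsilon)+O(1)
\]
oracle calls. For convex objectives, a deterministic method given only $k$ achieves the same
bound.
\end{thm}

\subsection{A lower bound}
We finish by showing that the factor $k+2$ cannot be reduced below $k$, using a resisting oracle
in the style of \cite{NY}. We allow queries outside $\D$, where the oracle returns the value and
the subgradient associated with a top eigenvector, chosen by a fixed rule from the matrix $F(x)$.
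Any point that a method outputs counts as a query.

\begin{thm}\label{lower}
Let $k\ge2$, $m=k(k+1)/2-1$ and $n\ge m+k-1$. For every deterministic method there is a $C^3$ map
$F\colon\Rn\to\Sym^k$ with the following properties. The function $f=\lambda_{\max}\circ F$ is
convex. At its minimizer $\bx$ the multiplicity is $k$ and the strong second-order conditions
hold. For some constant $C$, the successive queries satisfy
\[
|x_i-\bx|\ge\exp(-C2^{i/k})\qquad(i=1,2,\dots).
\]
Thus reaching distance $\epsilon$ takes at least $k\log_2\log(1/\epsilon)-O(1)$ calls.
\end{thm}

\begin{proof}
Write $x=(z,u)$, where $z$ is a traceless matrix and $u\in\R^{n-m}$. We use maps
\[
F(z,u)=z+\tfrac12|u|^2I+E(u),
\]
where $E$ is $C^3$ with second derivative of norm at most $\frac12$. Each function $v^TFv$ is
convex, and hence so is $f$. The function $f_0(u)=\frac12|u|^2+\frac1k\tr E(u)$ has Hessian between
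$\frac12I$ and $\frac32I$. Let $\bar u$ be its minimizer, and define $\bx=(\bar z,\bar u)$ by
$c(\bx)=0$. The multiplicity there is $k$, and Definition \ref{strong} holds with $\by=0$.

Fix a smooth function $\psi$ equal to $1$ for $|u|\le\frac12$ and to $0$ for $|u|\ge\frac34$. We
build $E$ as a sum of terms $\phi_j(u)w_jw_j^T$, where $|w_j|=1$ and
\[
\phi_j(u)=t\,\eta_jR_j^2\,\psi\Big(\frac{u-u_j}{R_j}\Big)\,e^T(u-a).
\]
Here $\eta_j=2^{-j}\eta_0$, and the parameters $t\in[0,1]$, $|e|=1$ and $|a-u_j|\le R_j\le1$ are
chosen at stage $j$. The derivatives of $\phi_j$ up to order three are $O(\eta_j)$, uniformly. For a
small enough $\eta_0\le\frac18$, the series therefore converges in $C^3$, and it and its partial
sums $E_j=\sum_{i<j}\phi_iw_iw_i^T$ have the required bound.

Let $h_j$ be the function $f_0$ corresponding to $E_j$, with minimizer $u_j$. We maintain the
following property: when the method runs against $E_j$, the $u$-components of its first $jk$
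queries avoid the open ball $B_j$ with center $u_j$ and radius $R_j$. We begin with $E_0=0$ and
$R_0=1$.

At stage $j$, consider the next $k$ queries against $E_j$. Choose $w_j$ orthogonal to the top
eigenvectors used at the first $k-1$ of them. Since $n-m\ge k-1$, we can choose $e$ and $a\in B_j$
so that $e^T(u-a)=0$ at each of these $k-1$ queries with $u\in B_j$. By the formulas
\eqref{derivatives}, the answer at a point $x$ with top eigenvector $v$ depends only on $F(x)$,
$(DF(x)h)v$ and $v^TD^2F(x)[h,h]v$, as $h$ varies. Adding $\phi_jw_jw_j^T$ changes none of these at
the first $jk+k-1$ queries. Whatever the value of $t$, the first $(j+1)k$ queries are therefore
unchanged.

Let $u(t)$ minimize $h_j+\phi_j/k$. Strong convexity gives
$|u(t)-u_j|\le2\eta_jR_j^2/k\le R_j/4$. The cutoff equals $1$ near $u(t)$, so
$\nabla h_j(u(t))=-t\eta_jR_j^2e/k$, and hence
\[
|u(t)-u(t')|\ge\frac{2\eta_jR_j^2}{3k}\,|t-t'| .
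\]
Put $R_{j+1}=\eta_jR_j^2/(3k^2)$. The $k+1$ open balls of this radius around the points
$u(0),u(1/k),\dots,u(1)$ are disjoint, so one of them avoids the $u$-components of all $k$ new
queries. We choose the corresponding $t$. The ball $B_{j+1}$ lies within distance $R_j/2$ of $u_j$,
so the property is maintained.

For the final map $E$, the difference $E-E_j$ has compact support in $B_j$, so the queries are
those of the construction. Furthermore $\bar u=\lim u_j$ lies within $R_j/2$ of $u_j$. The first
$jk$ queries are thus at distance at least $R_j/2$ from $\bx$. Finally,
$\log(1/R_{j+1})=2\log(1/R_j)+O(j+1)$, so $\log(1/R_j)=O(2^j)$.
\end{proof}

\subsubsection*{Remaining questions}
For eigenvalues, the optimal number of calls per doubling lies between $k$ and $k+2$, and we do not
know its exact value. For general decomposable functions, the size $\car\Gamma$ is least possible
among bundles whose optimality measure tends to zero, but we do not claim that $2\car\Gamma$ calls
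is optimal. Our analysis assumes exact arithmetic. A practical way to find an initial bundle, and a
stable treatment of the ill-conditioned Hessians, both remain to be developed.

\end{document}
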